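# A Short Non-asymptotic Analysis of Biased Adaptive Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Surendran, Fermanian, Godichon-Baggioni and Le Corff obtained the rate $\mathcal O(\log n/\sqrt n+b_n)$ for adaptive stochastic gradient methods on smooth non-convex objectives, where $b_n$ measures the bias of the gradient estimator. The difficult case is AMSGRAD, because of its momentum. We give a short proof for this case. The descent inequality is applied from the current iterate to both the next iterate and the previous one, and a weighted sum of the two inequalities cancels the momentum. The proof needs no auxiliary iterates, no differences of gradients and no bound on the true gradient. We also give self-contained proofs of the two general convergence theorems of that paper, with and without the Polyak-Łojasiewicz condition. Where a printed statement needs a correction, we identify it.

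## 1 Introduction

Let $V:\mathbb R^d\to\mathbb R$ be a smooth function with a minimizer $\theta^*$. Adaptive Stochastic Approximation looks for critical points of $V$ through the recursion
$$\theta_{k+1}=\theta_k-\gamma_{k+1}A_kg_k,\tag{1}$$
where $g_k$ estimates $\nabla V(\theta_k)$ and $A_k$ is a random preconditioner. When $g_k$ comes from a Markov chain or from importance sampling, it is usually biased.

Surendran et al. [1] give three convergence theorems in this setting. Their Theorems 4.1 and 4.2 treat (1) with and without the Polyak-Łojasiewicz (PL) condition. Their Theorem 4.6 establishes the paper's headline rate for AMSGRAD, in which $g_k$ is replaced by a moving average with parameter $\rho$. Its proof passes to extrapolated iterates, bounds four separate terms and uses two further lemmas.

One inequality can replace this construction. Write $p_k=\theta_k-\theta_{k+1}$, and bound both $V(\theta_{k+1})$ and $V(\theta_{k-1})$ by the quadratic upper model of $V$ at $\theta_k$. Adding the bounds with weights $1$ and $\rho$ gives
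$$V(\theta_{k+1})-(1+\rho)V(\theta_k)+\rho V(\theta_{k-1})\le-\langle\nabla V(\theta_k),p_k-\rho p_{k-1}\rangle+\frac L2\big(\|p_k\|^2+\rho\|p_{k-1}\|^2\big).\tag{2}$$
The left side telescopes. On the right, the past gradients cancel in $p_k-\rho p_{k-1}$, up to one remainder caused by the change in $\gamma_{k+1}A_k$.

Our contributions are the following.

- We use (2) to prove the AMSGRAD theorem for all momentum parameters, with explicit constants. This is the main simplification. The proof also avoids a bound on $\nabla V$, which the proof in [1] uses although the theorem does not assume it.
- We prove the PL theorem without the recursion lemma that [1] imports. A one-line contraction, used twice, is enough.
- We include the general non-convex theorem and deduce rates for Adagrad and AMSGRAD from a bound on the bias. The proof of that theorem was already a single telescoping sum, and we claim no new idea for it.

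**Organization of the paper.** Section 2 compares the available proofs. Section 3 gives the algorithms and assumptions, and Section 4 states the results. Appendix A contains the proofs; the AMSGRAD proof in Appendix A.3 is independent of the others. Appendix B contains counterexamples that justify our changes to the printed statements.

## 2 Setting and Related Works

**Biased Stochastic Approximation.** Bounding the gradient at a random iterate goes back to Ghadimi and Lan [2], and Karimi et al. [3] treat biased updates. The expected smoothness condition and the associated weighted sum appear in Khaled and Richtárik [4]. Under the PL condition, [1] relies on [5, Proposition 6.1]. We use two older devices directly: comparison with the equilibrium of a scalar recursion, as in Chung [6], and splitting time at $n/2$, as in Bach and Moulines [7].

**Adaptive methods with momentum.** AMSGRAD is due to Reddi et al. [8]. Its usual non-convex analysis [9], followed in [1], evaluates $V$ at $\theta_k+\frac{\rho}{1-\rho}(\theta_k-\theta_{k-1})$. Auxiliary iterates are still used in recent work on momentum [10]. Défossez et al. [11] instead unroll the moving average in their analysis of Adam and Adagrad. A multilevel extension of [1] is given in [12].

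The closest work, and the simplest earlier proof we know, is by Alacaoglu et al. [13]. They avoid auxiliary iterates through a summation by parts. This leaves three quantities to estimate: a descent sum, the increments of the preconditioned gradient, and a terminal inner product. Inequality (2) can be viewed as their cancellation carried out on values of $V$. The descent sum and the gradient increments then need no separate treatment, and the terminal term is just a value of $V$.

| Ingredient of the AMSGRAD proof | [1] | [13] | Here |
|---|---|---|---|
| Auxiliary iterates | yes | no | no |
| Summation by parts of inner products | no | yes | no |
| Comparison of gradients at two points | yes | yes | no |
| Summation lemma for the momentum | yes | yes | no |
| Bound on $\nabla V$ | yes | yes | no |
| Unbiased estimator | no | yes | no |

**Origin of the other ingredients.** Alvarez and Attouch [14] use three-term inequalities like (2) for squared distances to a solution. In the convex analysis of the heavy ball method [15], convexity converts the momentum inner product into a difference of function values. We use the opposite bound, which comes from smoothness. Absorbing an error by Young's inequality and telescoping logarithms are standard for Adagrad [16, 11]. We do not know an earlier analysis of AMSGRAD based on (2).

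## 3 Adaptive Stochastic Approximation

### 3.1 Framework

Write $g_k=H_{\theta_k}(X_{k+1})$ for the stochastic update and $\mathcal F_k=\sigma(\theta_0,X_1,\dots,X_k)$. The steps $\gamma_k>0$ are deterministic. The matrix $A_k$ is symmetric positive definite and may depend on $g_k$. Set
$$u_k=\mathbb E[V(\theta_k)-V(\theta^*)],\qquad G_k=\mathbb E\|\nabla V(\theta_k)\|^2,$$
with $u_0<\infty$. Random indices $R$ are always independent of the iterates.

The named algorithms use $A_k=\operatorname{Diag}(\varepsilon+S_k)^{-1/2}$, where $\varepsilon>0$ is the regularizer called $\delta$ in [1]. Operations on vectors are coordinatewise. For $\rho_2\in[0,1)$, let
$$W_k=\rho_2W_{k-1}+(1-\rho_2)g_k^2,\qquad W_{-1}=0.$$
Adagrad is (1) with $S_k=\frac1{k+1}\sum_{j\le k}g_j^2$, and RMSProp is (1) with $S_k=W_k$. AMSGRAD takes $S_k=\max_{j\le k}W_j$ and, for $\rho_1\in[0,1)$,
$$m_k=\rho_1m_{k-1}+(1-\rho_1)g_k,\qquad\theta_{k+1}=\theta_k-\gamma_{k+1}A_km_k,\qquad m_{-1}=0.\tag{3}$$

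### 3.2 Assumptions

We keep the numbering of [1].

**H1.** For some $\mu>0$ and all $\theta$, $\;2\mu(V(\theta)-V(\theta^*))\le\|\nabla V(\theta)\|^2$.

**H2.** The gradient of $V$ is $L$-Lipschitz.

We use H2 only through the descent inequality
$$V(\theta')\le V(\theta)+\langle\nabla V(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2.\tag{4}$$
Taking $\theta'=\theta-\nabla V(\theta)/L$ gives
$$\|\nabla V(\theta)\|^2\le2L(V(\theta)-V(\theta^*)).\tag{5}$$

**H3.** (i) There are $\lambda_k>0$ and $r_k\ge0$ such that, for all $k\ge0$,
$$\mathbb E\langle\nabla V(\theta_k),A_kg_k\rangle\ge\lambda_{k+1}(G_k-r_{k+1}).$$
(ii) There are a bounded sequence $(\sigma_k^2)$ and $\tilde\sigma_1,\tilde\sigma_2\ge0$ such that, for all $k\ge0$,
$$\mathbb E\|g_k\|^2\le\sigma_k^2+\tilde\sigma_1G_k+\tilde\sigma_2u_k.$$

In [1], these three sequences are also non-increasing. We mention monotonicity only where it is needed.

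**H4.** There are constants $\beta_k$ such that $\|A_k\|\le\beta_{k+1}$ for all $k\ge0$.

**H5.** There is a constant $M$ such that $\|g_k\|\le M$ for all $k\ge0$.

By (4) and (5), $u_{k+1}\le2u_k+L\,\mathbb E\|\theta_{k+1}-\theta_k\|^2$ and $G_k\le2Lu_k$. By induction, $u_k$ and $G_k$ are therefore finite in every result below.

## 4 Convergence Results

We use the abbreviations
$$a_k=\gamma_{k+1}\lambda_{k+1},\qquad\delta_k=\frac L2\gamma_k^2\beta_k^2,\qquad v_k=r_{k+1}+\frac{\delta_{k+1}\sigma_k^2}{a_k},\qquad s_k=(2L\tilde\sigma_1+\tilde\sigma_2)\delta_{k+1}.$$

### 4.1 Convergence under the PL condition

**Theorem 4.1.** *Assume H1–H4, and let $0\le m<n$. If*
$$s_k\le\mu a_k\le1\tag{6}$$
*for $m\le k<n$, then the iterates (1) satisfy*
$$u_n\le u_m\exp\Big(-\mu\sum_{k=m}^{n-1}a_k\Big)+\frac1\mu\max_{m\le k<n}v_k.\tag{7}$$
*In particular, let $\gamma_n=C_\gamma n^{-\gamma}$, $\beta_n=C_\beta n^\beta$ and $\lambda_n=C_\lambda n^{-\lambda}$, with $\gamma,\beta,\lambda\ge0$ and $\gamma+\lambda<1$, and let $(r_n)$ be non-increasing. If $\gamma>2\beta+\lambda$, or more generally if (6) holds for all large $k$, then*
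$$u_n=\mathcal O\big(n^{-\gamma+2\beta+\lambda}+r_{\lceil n/2\rceil}\big).\tag{8}$$

For constant or polynomial bias, (8) is the bound of [1, Theorem 4.1]. It covers every choice of exponents for which the first term tends to zero, with no restriction on $C_\gamma$.

The statement in [1] omits the condition on the steps and writes $r_n$ for $r_{\lceil n/2\rceil}$. Neither is valid in general, by Examples B.1 and B.2. The detailed version [1, Theorem A.2] does use the index $n/2$, and we recover its constants in Appendix A.5.

### 4.2 Convergence without the PL condition

**Theorem 4.2.** *Assume H2–H4 and $\tilde\sigma_1L\gamma_k\beta_k^2\le\lambda_k$ for all $k\ge1$. Let $w_k=\prod_{j=1}^k(1+\tilde\sigma_2\delta_j)^{-1}$, and let $\mathbb P(R=k)$ be proportional to $w_{k+1}a_k$ on $\{0,\dots,n\}$. Then the iterates (1) satisfy*
$$\mathbb E\|\nabla V(\theta_R)\|^2\le2\,\frac{u_0+\sum_{k=0}^nw_{k+1}\big(a_kr_{k+1}+\delta_{k+1}\sigma_k^2\big)}{\sum_{k=0}^nw_{k+1}a_k}.\tag{9}$$

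This is [1, Theorem 4.2], with the same constants.

### 4.3 AMSGRAD with Biased Gradients

**Theorem 4.3.** *Assume H2, H5, and H3(i) with $\lambda_n=C_\lambda>0$. Let $\gamma_n=C_\gamma n^{-1/2}$ with any $C_\gamma>0$, let $\rho_1,\rho_2\in[0,1)$, and let $R$ be uniform on $\{0,\dots,n\}$. Then the iterates (3) satisfy*
$$\mathbb E\|\nabla V(\theta_R)\|^2\le\frac2{1-\rho_1}\Big(\frac{u_0+\kappa D_n}{C_\lambda C_\gamma\sqrt{n+1}}+b_n\Big)=\mathcal O\Big(\frac{\log n}{\sqrt n}+b_n\Big),\tag{10}$$
*where*
$$b_n=\frac1{\sqrt{n+1}}\sum_{k=1}^{n+1}\frac{r_k}{\sqrt k},\qquad\kappa=\frac{LC_\gamma^2}{1-\rho_1}+\frac{\rho_1^2C_\gamma}{2C_\lambda(1-\rho_1)^2},$$
$$D_n=\frac d{1-\rho_2}\Big(1+\log\big[(n+1)(1+M^2/\varepsilon)\big]\Big).$$
*For $r_n=C_rn^{-r}$,*
$$b_n=\begin{cases}\mathcal O(n^{-r})&\text{if }r<1/2,\\ \mathcal O(n^{-1/2}\log n)&\text{if }r=1/2,\\ \mathcal O(n^{-1/2})&\text{if }r>1/2.\end{cases}$$

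This is [1, Theorem 4.6]. The proof there takes $\lambda_n=(\varepsilon+M^2)^{-1/2}$, whereas we allow any positive constant. A non-increasing sequence with limit $C_\lambda>0$ is also covered, after replacing $r_n$ by $\lambda_1r_n/C_\lambda$. Without a lower bound on $\lambda_n$, the conclusion fails (Example B.3).

### 4.4 Application to Estimators with Controlled Bias

For Adagrad and AMSGRAD, H3(i) follows from a bound on the mean square bias
$$\tilde b_k^2=\mathbb E\big\|\mathbb E[g_k\mid\mathcal F_k]-\nabla V(\theta_k)\big\|^2.$$

**Corollary 4.4.** *Assume H2 and H5. Let $\gamma_n=C_\gamma n^{-1/2}$ and let $R$ be uniform on $\{0,\dots,n\}$. For Adagrad and AMSGRAD,*
$$\mathbb E\|\nabla V(\theta_R)\|^2=\mathcal O\Big(\frac{\log n}{\sqrt n}+\frac1{\sqrt n}\sum_{k=0}^n\frac{\tilde b_k^2}{\sqrt{k+1}}\Big).$$
*For RMSProp, the rate $\mathcal O(\log n/\sqrt n+b_n)$ holds if H3(i) is satisfied with constant $\lambda_n$.*

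When $\tilde b_n=\mathcal O(n^{-\alpha})$, the first bound is $\mathcal O(\log n/\sqrt n+n^{-2\alpha})$, as in [1, Corollary 4.5]. That corollary also asserts this bound for RMSProp from the bias condition alone. The assertion is false for fixed $\rho_2$, even with zero bias (Example B.4).

## 5 Discussion

By (2), the values of $V$ obey the same second-order recursion as the iterates, up to a one-sided quadratic error. Momentum can therefore be handled at the original iterates, which is where H3(i) is assumed. This is why a bias condition that holds only in expectation causes no extra work.

The bound (10) is linear in $d$ and, for given $C_\lambda$ and $(r_n)$, logarithmic in $1/\varepsilon$. We have not optimized its dependence on $1-\rho_1$. In the unbiased case with bounded gradients, [11] and [13] obtain a better dependence on this parameter.

## A Convergence Proofs

### A.1 Proof of Theorem 4.1

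Apply (4) to (1) and take expectations. By H3 and H4,
$$u_{k+1}\le u_k-a_kG_k+\delta_{k+1}(\tilde\sigma_1G_k+\tilde\sigma_2u_k)+a_kv_k.\tag{11}$$
Since $2\mu u_k\le G_k\le2Lu_k$ by H1 and (5),
$$u_{k+1}\le(1-2\mu a_k+s_k)u_k+a_kv_k.\tag{12}$$
Let $v=\max_{m\le k<n}v_k$. For $m\le k<n$, condition (6) turns (12) into
$$u_{k+1}-v/\mu\le(1-\mu a_k)(u_k-v/\mu).$$
Each factor lies in $[0,e^{-\mu a_k}]$, so iteration gives (7).

For the polynomial sequences, set $q=\gamma-2\beta-\lambda$. Then $v_k=r_{k+1}+\mathcal O(k^{-q})$ and $s_k/a_k=\mathcal O(k^{-q})$. If $q>0$, then also $a_k\to0$, so (6) holds for all large $k$.

Using (7) with a fixed large $m$ shows that $u_n$ grows at most polynomially. Now use it with $m=\lfloor n/2\rfloor$. The exponential is at most $\exp(-\mu C_\gamma C_\lambda n^{1-\gamma-\lambda}/2)$, so the first term decays faster than any power of $n$. The second term gives (8). ∎

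### A.2 Proof of Theorem 4.2

Inequality (11) does not use H1. The condition on the steps says that $\tilde\sigma_1\delta_{k+1}\le a_k/2$. Multiplying (11) by $w_{k+1}$ therefore gives
$$\tfrac12w_{k+1}a_kG_k\le w_ku_k-w_{k+1}u_{k+1}+w_{k+1}a_kv_k.$$
Sum over $0\le k\le n$, use $w_0=1$ and $u_{n+1}\ge0$, and divide by $\frac12\sum_{k=0}^nw_{k+1}a_k$. ∎

### A.3 Proof of Theorem 4.3

Write $\rho=\rho_1$, $B_k=\gamma_{k+1}A_k$ and $p_k=\theta_k-\theta_{k+1}=B_km_k$. Set $\theta_{-1}=\theta_0$, so that $p_{-1}=0$ and $u_{-1}=u_0$. By (3),
$$p_k-\rho p_{k-1}=(1-\rho)B_kg_k-\rho e_k,\tag{13}$$
where $e_0=0$ and $e_k=(I-B_kB_{k-1}^{-1})p_{k-1}$ for $k\ge1$.

**Size of the steps and remainders.** We first check that, on every path,
$$\sum_{k=0}^n\|p_k\|^2\le C_\gamma^2D_n,\qquad\sum_{k=0}^n\frac{\|e_k\|^2}{\gamma_{k+1}}\le C_\gamma D_n.\tag{14}$$
The vector $m_k$ is a convex combination of $0,g_0,\dots,g_k$, and $S_k\ge(1-\rho_2)g_j^2$ for all $j\le k$. Hence every coordinate satisfies $p_{k,i}^2\le\gamma_{k+1}^2/(1-\rho_2)$. Summing the harmonic series gives the first bound.

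The matrix $B_kB_{k-1}^{-1}$ is diagonal with entries $t\in(0,1]$, and $(1-t)^2\le1-t\le\log(1/t)$. Since $\gamma_k^2/\gamma_{k+1}\le2C_\gamma$,
$$\frac{\|e_k\|^2}{\gamma_{k+1}}\le\frac{2C_\gamma}{1-\rho_2}\log\frac{\det B_{k-1}}{\det B_k}\qquad(k\ge1).$$
The right side telescopes, and $\det B_0/\det B_n\le[(n+1)(1+M^2/\varepsilon)]^{d/2}$ by H5. This gives the second bound.

**Descent.** Apply (4) twice at $\theta_k$:
$$\begin{aligned}V(\theta_{k+1})&\le V(\theta_k)-\langle\nabla V(\theta_k),p_k\rangle+\tfrac L2\|p_k\|^2,\\ V(\theta_{k-1})&\le V(\theta_k)+\langle\nabla V(\theta_k),p_{k-1}\rangle+\tfrac L2\|p_{k-1}\|^2.\end{aligned}$$
The first line plus $\rho$ times the second is (2). Substitute (13), take expectations and use H3(i):
$$\begin{aligned}(u_{k+1}-\rho u_k)-(u_k-\rho u_{k-1})\le{}&-(1-\rho)a_k(G_k-r_{k+1})+\rho\,\mathbb E\langle\nabla V(\theta_k),e_k\rangle\\&+\tfrac L2\,\mathbb E\big[\|p_k\|^2+\rho\|p_{k-1}\|^2\big].\end{aligned}$$
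By Young's inequality,
$$\rho\,\mathbb E\langle\nabla V(\theta_k),e_k\rangle\le\frac{1-\rho}2a_kG_k+\frac{\rho^2\,\mathbb E\|e_k\|^2}{2(1-\rho)a_k}.$$

**Summation.** Sum over $0\le k\le n$, and use (14) and $a_k=C_\lambda\gamma_{k+1}$. For every $n\ge0$,
$$u_{n+1}+\frac{1-\rho}2\sum_{k=0}^na_kG_k\le\rho u_n+(1-\rho)E_n,\qquad E_n:=u_0+\kappa D_n+\sum_{k=0}^na_kr_{k+1}.\tag{15}$$
The sequence $(E_n)$ is non-decreasing and $u_0\le E_0$, so (15) gives $u_n\le E_n$ by induction. The right side of (15) is thus at most $E_n$. As $u_{n+1}\ge0$,
$$\sum_{k=0}^na_kG_k\le\frac{2E_n}{1-\rho}.$$
Since $a_k\ge C_\lambda C_\gamma/\sqrt{n+1}$ for $k\le n$, this proves (10). The three cases for $b_n$ follow by summing $k^{-r-1/2}$. ∎

**Remark.** The form of $A_k$ enters only through (14). For SGD with momentum, where $A_k=I$, we have $p_{k,i}^2\le M^2\gamma_{k+1}^2$, and the proof holds with $D_n=dM^2(1+\log(n+1))$. For AMSGRAD with $\varepsilon=0$, it holds with $\log(1+M^2/\varepsilon)$ replaced by $\max_i\mathbb E\log(M^2/W_{0,i})$ whenever this is finite, because (14) is needed only in expectation.

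### A.4 Proof of Corollary 4.4

Consider Adagrad or AMSGRAD. Set $A_{-1}=\varepsilon^{-1/2}I$, $C_\lambda=\frac12(\varepsilon+M^2)^{-1/2}$ and $\eta_k^2=\mathbb E\|A_k-A_{k-1}\|^2$. The matrix $A_{k-1}$ is $\mathcal F_k$-measurable, with spectrum in $[2C_\lambda,\varepsilon^{-1/2}]$.

Write $A_k=A_{k-1}+(A_k-A_{k-1})$ and condition the first part on $\mathcal F_k$. The Cauchy–Schwarz and Young inequalities give
$$\mathbb E\langle\nabla V(\theta_k),A_kg_k\rangle\ge2C_\lambda G_k-\sqrt{G_k}\,\big(\varepsilon^{-1/2}\tilde b_k+M\eta_k\big)\ge C_\lambda(G_k-r_{k+1}),$$
where $r_{k+1}=(\tilde b_k^2/\varepsilon+M^2\eta_k^2)/(2C_\lambda^2)$. Thus H3(i) holds.

In both cases $\sum_k\eta_k^2<\infty$:

- For AMSGRAD, $\|A_k-A_{k-1}\|^2\le\varepsilon^{-1/2}\operatorname{tr}(A_{k-1}-A_k)$, which sums to at most $d/\varepsilon$.
- For Adagrad, each coordinate of $S_k$ changes by at most $M^2/(k+1)$, so $\eta_k\le M^2/(2\varepsilon^{3/2}(k+1))$.

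The result for AMSGRAD now follows from Theorem 4.3. For Adagrad, and for RMSProp under H3(i), apply Theorem 4.2 with $\beta_k=\varepsilon^{-1/2}$, $\sigma_k=M$ and $\tilde\sigma_1=\tilde\sigma_2=0$. It gives
$$\sum_{k=0}^na_kG_k\le2\sum_{k=0}^na_kr_{k+1}+\mathcal O(\log n).$$
Conclude with $a_k\ge C_\lambda C_\gamma/\sqrt{n+1}$. ∎

### A.5 Explicit constants under the PL condition

**Corollary A.1.** *Assume H1–H4 with $\tilde\sigma_1+\tilde\sigma_2>0$. Let $\bar s_k=\max\{s_k,\mu^2a_k^2/4\}$, and suppose that $\bar s_k/a_k$ is non-increasing. For $0\le j<n$ and $Q=\max_{k<n}a_kv_k/s_k$,*
$$u_n\le(u_0+Q)\exp\Big(2\sum_{k=0}^{n-1}\bar s_k-\frac\mu2\sum_{k=j}^{n-1}a_k\Big)+\frac2\mu\max_{j\le k<n}v_k.$$

Splitting at $n/2$ gives [1, Theorem A.2], with $Q$ in place of $2Q$ and with the indices aligned to the steps $\gamma_1,\dots,\gamma_n$ that produce $\theta_n$. The monotonicity is a hypothesis of [5, Proposition 6.1], omitted when that result is quoted in [1]. It holds for the polynomial sequences when $\gamma\ge2\beta+\lambda$.

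*Proof.* By (12), $u_{k+1}+Q\le(1+s_k)(u_k+Q)$ for $k<n$. Hence $u_m\le(u_0+Q)\exp(\sum_{k<n}\bar s_k)$ for every $m\le n$.

Let $m$ be the first index in $[j,n)$ with $\bar s_m\le\mu a_m/2$, or $m=n$ if there is none. For $m\le k<n$, monotonicity gives $s_k\le\mu a_k/2\le1$. If $m<n$, we may therefore apply (7) with $\mu/2$ in place of $\mu$. For $j\le k<m$ we have $\mu a_k/2<\bar s_k$, so extending the sum in the exponent down to $j$ costs at most another factor $\exp(\sum_{k<n}\bar s_k)$. ∎

## B Counterexamples

**Example B.1 (the condition on the steps in Theorem 4.1).** Let $V(\theta)=\|\theta\|^2/2$ on $\mathbb R^2$, let $\theta_0\ne0$, and let $J$ be the rotation by $\pi/2$. With the polynomial sequences, take
$$A_k=\beta_{k+1}I,\qquad g_k=\frac{\lambda_{k+1}}{\beta_{k+1}}\theta_k+J\theta_k.$$
Then H1–H4 hold for any $(r_n)$, with $\tilde\sigma_1=1+C_\lambda^2/C_\beta^2$. If $\gamma\le2\beta+\lambda$ and $C_\gamma C_\beta^2\ge3C_\lambda$, then
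$$u_{k+1}=\big((1-a_k)^2+\gamma_{k+1}^2\beta_{k+1}^2\big)u_k\ge(1+a_k)u_k.$$
Since $\gamma+\lambda<1$, the sequence $u_n$ grows faster than any power of $n$.

**Example B.2 (the index of the bias in Theorem 4.1).** Let $V(\theta)=\theta^2/2$, $A_k=1$, $\gamma_k=k^{-1/2}$ and $g_k=\theta_k-\sqrt{r_{k+1}}$, where
$$r_n=1/j!\quad\text{for }(j!)^2\le n<((j+1)!)^2,\ j\ge1.$$
Then H1–H4 hold with $\lambda_k=1/2$ and $\sigma_k^2=\tilde\sigma_1=2$. Since $\theta_n=(1-\gamma_n)\theta_{n-1}+\gamma_n\sqrt{r_n}$, induction gives $\theta_n\ge\sqrt{r_n}$ for $n\ge1$. Hence $u_n\ge r_{n-1}/8$ for $n\ge4$. At $n=(j!)^2$ with $j\ge2$, the ratio $u_n/(n^{-1/2}+r_n)$ is at least $j/16$, so it is unbounded.

**Example B.3 (the lower bound on $\lambda_n$ in Theorem 4.3).** Run AMSGRAD with $V(\theta)=\theta^2/2$, $\theta_0=\varepsilon=C_\gamma=1$ and $g_k=2^{-k-2}$. Then $\sum_km_k=1/2$ and $A_k\in[1/2,1]$, so $\theta_k\in[1/2,1]$. Assumption H3(i) holds with $\lambda_{k+1}=2^{-k-3}$ and any $(r_n)$, but $G_k\ge1/4$ for all $k$.

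**Example B.4 (RMSProp with zero bias).** We adapt the rare large gradients of Reddi et al. [8]. Fix $\rho_2\in[0,1)$, $\varepsilon>0$ and $\gamma_n=C_\gamma n^{-1/2}$. Let $V(\theta)=\sqrt{1+\theta^2}$, $\theta_0=0$ and $g_k=V'(\theta_k)+X_{k+1}$. The $X_k$ are independent, equal to $2N$ with probability $1/(N+1)$ and to $-2$ otherwise. This estimator is bounded and unbiased, and $\mathbb E|g_k|\le5$.

Since $A_k^{-1}\le\sqrt\varepsilon+\sum_{j\le k}\rho_2^{(k-j)/2}|g_j|$, Jensen's inequality gives
$$\mathbb EA_k\ge1/C,\qquad C:=\sqrt\varepsilon+\frac5{1-\sqrt{\rho_2}}.$$
We also have $|A_kg_k|\le K:=(1-\rho_2)^{-1/2}$, and $-g_k\ge1$ when $X_{k+1}=-2$. For $N$ large enough, it follows that, for all $k$,
$$\mathbb E[-A_kg_k]\ge\frac1C-\frac{K+\varepsilon^{-1/2}}{N+1}\ge\frac1{2C}.$$
With $\Gamma_n=\sum_{k=1}^n\gamma_k$, we have $\theta_n\le K\Gamma_n$, and therefore
$$\frac{\Gamma_n}{2C}\le\mathbb E\theta_n\le1+K\Gamma_n\,\mathbb P(\theta_n\ge1).$$
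Since $\Gamma_n\to\infty$ and $V'(\theta)^2\ge1/2$ for $\theta\ge1$, we obtain $\liminf_nG_n\ge1/(4CK)>0$.
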